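# Stochastic Equicontinuity for Lipschitz Mixingale Classes without a Common Filtration

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study empirical processes indexed by functions that are Lipschitz of order $\lambda\le1$ in a bounded $a$-dimensional parameter, when each linear combination of $k$ of the functions is a mixingale with respect to its own past only. Suppose that $2\le k<\infty$, the $L^q$ mixingale numbers are summable, the mixingale norms are $\|\cdot\|_s^\gamma$ with $0\le\gamma\le1$, and the Lipschitz constant has $s\ge q\ge2$ moments. Stochastic equicontinuity holds if $a/\lambda<(1+\gamma)q(1-1/s)$, and can fail for stationary ergodic data if $a/\lambda$ exceeds this number. For martingale difference arrays with $q$ moments the exact condition is $q>1+a/(2\lambda)$, for every such $k$. If *all* finite linear combinations are martingale differences, each for its own past, then two moments suffice in every dimension, although a common filtration need not exist.

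## 1 Introduction

Hansen (1996) proved stochastic equicontinuity for Lipschitz classes of mixingales. He assumed that the two-term linear combinations of the functions are $L^q$ mixingales for one filtration, with norms $\|\cdot\|_s^\gamma$, and that $a/\lambda<\gamma q$. His proof, however, uses the filtration for only one linear combination at a time. It would work equally well if each combination were hard to predict merely from its own past. What does this weaker, one-dimensional hypothesis really imply, and how much does it matter that the combinations have two terms?

For martingale differences with a common filtration, no restriction on the dimension is needed. Nishiyama (2000) extended the theorem of Jain and Marcus (1975) to that setting, and recent work such as Nishiyama (2026) also places the whole class on one stochastic basis. Without a common filtration, the available method is to chain a scalar moment inequality. Hansen's inequality gives the range $a/\lambda<\gamma q$. Substituting that of Dedecker and Doukhan (2003, Proposition 4) gives $a/\lambda<(1+\gamma)qs/(q+s)$. For martingale differences with $q$ moments, both reduce to $a/\lambda<q$.

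This paper finds the critical value, which is $(1+\gamma)q(1-1/s)$. It exceeds the Dedecker–Doukhan value unless $q=s=2$. The positive result also improves Hansen's condition for adapted arrays with a common filtration. For martingale difference arrays whose Lipschitz constant has $q\ge2$ moments, the answer is complete.

| Combinations that are martingale differences for their own past | Equicontinuity is guaranteed |
|---|---|
| single functions | not even with $a=\lambda=1$ and all moments |
| $k$ terms, $2\le k<\infty$ | if and only if $a/\lambda<2(q-1)$ |
| any number of terms | for all $a$ and $\lambda$ |

The proofs rest on three observations. First, subtracting a small multiple of $|\xi_i|$ from each summand $\xi_i$ makes the upper tail of a sum much lighter, and the Lipschitz constant pays for this subtraction once for the whole class. This is combined with the summation by parts used by Rio (2017, Chapter 2) and Dedecker and Doukhan (2003). Second, a drift in a random coordinate can be hidden from every set of $k$ coordinates by polynomial extrapolation. Third, martingales have a form of the Cramér–Wold device. By Fourier inversion, the one-dimensional martingale properties make each vector increment orthogonal to every gradient evaluated at the preceding partial sum. That is all the usual smooth-norm argument (Pinelis, 1994; Dümbgen et al., 2010) requires.

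Section 2 gives the general theory. Section 3 treats martingale difference, mixing and near-epoch dependent arrays. Section 4 concludes, and the Appendix contains the proofs.

## 2 Main Theory

### 2.1 Function Class and Stochastic Equicontinuity

Let $\{X_{ni}:1\le i\le n\}$ be an array with values in a measurable space. Let $F=\{f_\theta:\theta\in\Theta\}$ be a class of measurable real functions with each $f_\theta(X_{ni})$ integrable. We assume that $\Theta\subset R^a$ is bounded and that, for some $0<\lambda\le1$,

$$|f_\theta(x)-f_{\theta'}(x)|\le b(x)\,d(\theta,\theta'),\qquad d(\theta,\theta')=|\theta-\theta'|^\lambda. \tag{1}$$

Write $\|\cdot\|_s$ for the $L^s$ norm, and set

$$\nu_ng=\frac1{\sqrt n}\sum_{i=1}^n\big(g(X_{ni})-Eg(X_{ni})\big),\qquad \rho_s(g)=\limsup_{n\to\infty}\Big(\frac1n\sum_{i=1}^n\|g(X_{ni})\|_s^2\Big)^{1/2}.$$

Throughout, $2\le q\le s<\infty$ and $0\le\gamma\le1$, with the convention $0^0=1$.

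**Condition 1** (Stochastic Equicontinuity)

$$\lim_{\delta\to0}\limsup_{n\to\infty}\Big\|\sup_{f,f'\in F,\ \rho_s(f-f')<\delta}|\nu_nf-\nu_nf'|\Big\|_q=0. \tag{2}$$

Our negative theorems do not depend on this choice of norms. We say that equicontinuity *fails completely* if no seminorm makes $F$ totally bounded and satisfies the version of (2) with convergence in probability.

### 2.2 Scalar Mixingale Classes

Let

$$F_k=\Big\{\sum_{j=1}^kw_jf_{\theta_j}:\theta_j\in\Theta,\ |w_j|\le1\Big\},\qquad F_\infty=\bigcup_kF_k.$$

The coefficients are bounded because (3) below is not homogeneous when $\gamma<1$. The *own past* of $g$ is $\mathcal F^g_{ni}=\sigma(g(X_{nj}):j\le i)$, which is trivial for $i\le0$.

**Definition 1** $F$ is a *scalar mixingale class of order $k$* if there are constants $\psi_m$ such that, for all $g\in F_k$, $i\le n$ and $m\ge1$,

$$\big\|E\big(g(X_{ni})\mid\mathcal F^g_{n,i-m}\big)-Eg(X_{ni})\big\|_q\le\psi_m\|g(X_{ni})\|_s^\gamma. \tag{3}$$

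**Assumption 1** $F$ is a scalar mixingale class of order $k$, and $\Psi=\sum_{m\ge1}\psi_m<\infty$.

**Assumption 2** $\rho_s(b)<\infty$.

By Jensen's inequality, (3) holds for the own past as soon as it holds for some filtration to which $g(X_{ni})$ is adapted. Hence Hansen's classes satisfy Assumption 1 with $k=2$ whenever the array is adapted. Assumption 2 is his condition on $b$ when $\gamma=1$. For $\gamma<1$ it is slightly stronger, but it holds in all three of his applications.

Two examples clarify the definition. The first is a discrete-time relative of the spurious Brownian motion of Hardin (1985).

**Example 1** (No common filtration). Let $U_i,V_i$ be independent standard normal variables and $X_i=(U_i+V_{i-1},\,V_i-U_{i-1})$. Every sequence $\theta'X_i$ is Gaussian and uncorrelated, hence independent. So $f_\theta(x)=\theta'x$ satisfies (3) with $k=\infty$ and $\psi_m=0$. But $EX_{i,1}X_{i-1,2}=1$, so no filtration makes both coordinates martingale differences.

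**Example 2** (Order one is not enough). Let $U_1,\dots,U_n,Z'$ be independent standard normal variables and $Z=n^{-1/2}\sum U_i$. For $\theta\in[0,1]$ and $X_{ni}=(U_i,Z,Z',n)$, put

$$Z_\theta=Z\cos(\sqrt n\theta)+Z'\sin(\sqrt n\theta),\qquad f_\theta(X_{ni})=U_i+n^{-1/2}(Z_\theta-Z).$$

The residuals $U_i-n^{-1/2}Z$ are independent of $(Z,Z')$. Therefore, for each $\theta$, the $f_\theta(X_{ni})$ are independent standard normal variables. Condition (1) holds with $\lambda=1$ and $b=(Z^2+Z'^2)^{1/2}$. Yet $\rho_s(f_\theta-f_0)=0$ for all $\theta$, while $\nu_n(f_0-f_{\pi/\sqrt n})=2Z$. So Condition 1 fails.

### 2.3 Results

Set

$$p=1+q(1-1/s),$$

and note that $q\le p\le s$. The main tool is a maximal inequality.

**Lemma 1** *Under Assumption 1, let $g_1,\dots,g_N\in F_k$ satisfy $|g_j|\le G$, and let $\sigma^2=n^{-1}\sum_i\|G(X_{ni})\|_s^2<\infty$. Then*

$$\Big\|\max_{j\le N}|\nu_ng_j|\Big\|_p\le C_p\,N^{1/(2p-2)}\big(\sigma^2+\Psi\sigma^{1+\gamma}\big)^{1/2}, \tag{4}$$

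*where $C_p$ depends only on $p$.*

For martingale differences with $s=q$, the factor in (4) is $N^{1/(2q-2)}$, whereas adding up $q$th moments gives $N^{1/q}$. The tail bound that Burkholder's inequality gives for a single martingale is already optimal (Lesigne and Volný, 2001). The gain comes from the envelope $G$.

**Theorem 1** *Assumptions 1 and 2, with $k\ge2$ and*

$$a/\lambda<(1+\gamma)\,q\,(1-1/s), \tag{5}$$

*imply Condition 1. Moreover, (2) holds with $\|\cdot\|_p$ in place of $\|\cdot\|_q$.*

No finite order allows a larger critical value.

**Theorem 2** *Let $k<\infty$, $\Theta=[0,1]^a$, and $a/\lambda>(1+\gamma)q(1-1/s)$. There are a stationary ergodic sequence and a class satisfying (1) and Assumptions 1 and 2 such that $\sup_{f\in F}|\nu_nf|\to\infty$ in probability along a subsequence. Equicontinuity fails completely. If $s=q$ and $\gamma=1$, one can take $\psi_m=0$ for all $m\ge1$.*

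## 3 Applications

### 3.1 Martingale Difference Arrays

In this subsection $s=q$ and $\gamma=1$.

**Assumption 3** $E(g(X_{ni})\mid\mathcal F^g_{n,i-1})=0$ for all $g\in F_k$ and $i\le n$, and $\rho_q(b)<\infty$.

Here the boundary case can be settled as well.

**Theorem 3** *Let $2\le k<\infty$. If $q>1+a/(2\lambda)$, then Assumption 3 implies Condition 1. If $q\le1+a/(2\lambda)$, there are an array and a class on $[0,1]^a$ satisfying (1) and Assumption 3, with $\sup_{n,i}\|b(X_{ni})\|_q<\infty$, for which equicontinuity fails completely.*

Since the threshold does not move with $k$, one might expect it to persist at $k=\infty$. The next lemma shows why it does not. As in Dvoretzky (1972), it conditions only on the preceding partial sum.

**Lemma 2** *Let $\xi_1,\dots,\xi_n$ be random vectors in $R^N$ with finite $q$th moments, and let $S_i=\xi_1+\dots+\xi_i$, $S_0=0$. Suppose that $E(v'\xi_i\mid v'S_{i-1})=0$ for all $v\in R^N$ and $i\le n$. Then*

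$$E\big[\nabla\Phi(S_{i-1})'\xi_i\big]=0 \tag{6}$$

*for every $C^1$ function $\Phi$ with $|\nabla\Phi(x)|\le C(1+|x|^{q-1})$. Furthermore,*

$$\big\|\,|S_n|_\infty\big\|_q\le2\sqrt{q(q+\log N)}\,\Big(\sum_{i=1}^n\big\|\,|\xi_i|_\infty\big\|_q^2\Big)^{1/2}. \tag{7}$$

A vector martingale difference is orthogonal to every vector field evaluated at $S_{i-1}$. The one-dimensional hypothesis retains this property for gradient fields.

**Theorem 4** *Assumption 3 with $k=\infty$ implies Condition 1 for every $q\ge2$, $a$ and $\lambda$. The same holds if $(\Theta,d)$ in (1) is any metric space whose covering numbers satisfy $\int_0^1\sqrt{\log N(\epsilon,\Theta,d)}\,d\epsilon<\infty$.*

This gives a Jain–Marcus theorem without a common filtration. Suppose, in addition, that the data are stationary and ergodic with $Ef_\theta(X_1)^2<\infty$. The martingale central limit theorem of Billingsley (1961) then applies to each $g\in F_\infty$, so the finite-dimensional distributions converge by the ordinary Cramér–Wold device. By Theorem 4 with $q=2$, $\nu_n$ converges weakly to the centered Gaussian process with covariance $Ef_\theta(X_1)f_{\theta'}(X_1)$.

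### 3.2 Mixing Arrays

Let $\alpha(\cdot,\cdot)$ denote the strong mixing coefficient of two $\sigma$-fields, and define

$$\bar\alpha_m=\sup_{g\in F_2}\ \sup_{n,i}\ \alpha\big(\mathcal F^g_{n,i-m},\,\sigma(g(X_{ni}))\big).$$

These coefficients involve only scalar series, and are no larger than the strong mixing coefficients of the array. McLeish (1975, Lemma 2.1) gives

$$\|E(Y\mid\mathcal G)-EY\|_q\le6\,\alpha(\mathcal G,\sigma(Y))^{1/q-1/s}\|Y\|_s. \tag{8}$$

Thus (3) holds with $\gamma=1$ and $\psi_m=6\bar\alpha_m^{1/q-1/s}$, and Theorem 1 yields the following result.

**Theorem 5** *If $s>q$, $\sum_m\bar\alpha_m^{1/q-1/s}<\infty$, $\rho_s(b)<\infty$ and $a/\lambda<2q(1-1/s)$, then Condition 1 holds.*

Hansen's corresponding requirement is $a/\lambda<q$. For polynomial mixing rates, the exponent $p$ also occurs in the Fuk–Nagaev inequality of Rio (2017, Chapter 6). We make no claim of optimality for mixing arrays.

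### 3.3 Near-Epoch Dependent Arrays

Let $\{Y_{ni}\}$ be an array with $\alpha_m=\sup_{n,i}\alpha\big(\sigma(Y_{nj}:j\le i),\sigma(Y_{nj}:j\ge i+m)\big)$.

**Assumption 4** $X_{ni}$ is measurable with respect to $\sigma(Y_{nj}:j\le i)$. For some $s>q$, the norms $\|b(X_{ni})\|_s$ and $\|f_\theta(X_{ni})\|_s$ are uniformly bounded, and $\sum_m\alpha_m^{1/q-1/s}<\infty$. For all $\theta,n,i,m$,

$$\big\|f_\theta(X_{ni})-E\big(f_\theta(X_{ni})\mid Y_{nj}:|j-i|\le m\big)\big\|_q\le\varphi_m,$$

where $\sum_m\varphi_m^{1-\gamma}<\infty$ for some $0\le\gamma<1$.

**Theorem 6** *Assumption 4 and (5) imply Condition 1.*

At $\gamma=1/2$ and large $s$, the admissible range of $a/\lambda$ is nearly three times Hansen's. At $\gamma=0$, summable $\varphi_m$ give $a/\lambda<q(1-1/s)$, close to the range he obtains from exponential decay. Unlike his result, ours requires that $X_{ni}$ not depend on future $Y_{nj}$.

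## 4 Conclusion

When the mixingale property is imposed one scalar series at a time, on combinations of at most $k$ terms with $2\le k<\infty$, the critical value of $a/\lambda$ is $(1+\gamma)q(1-1/s)$. For martingale differences the restriction is the same for all these orders, and it disappears for the full linear span.

We have decided the case of equality in (5) only for martingale difference arrays. The counterexamples use the absence of a common filtration, so they do not show that (5) is optimal when one exists. Mixingales that are not adapted are not covered.

## 5 Appendix

#### Proof of Lemma 1.

Put

$$c_i=\|G(X_{ni})\|_s,\qquad B_i=G(X_{ni})+EG(X_{ni}),\qquad \eta_i=2c_i+\sum_{m=1}^{n-i}\psi_mc_{i+m}^\gamma.$$

By the Cauchy–Schwarz and Jensen inequalities,

$$W^2:=\sum_i2c_i\eta_i\le4n(\sigma^2+\Psi\sigma^{1+\gamma}). \tag{9}$$

We may assume $W>0$. Fix $x>0$ and let $y_i=x\eta_i$. Let $g$ be one of the $2N$ functions $\pm g_j$, and define

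$$\xi_i=\big(g(X_{ni})-Eg(X_{ni})\big)1\{y_i\le1\},\qquad T_i=\sum_{l\le i}(\xi_l-y_l|\xi_l|),\qquad T_0=0.$$

An omitted summand is at most $B_i\le y_iB_i$, and a subtracted term is also at most $y_iB_i$. Hence

$$\sqrt n\,\nu_ng\le x\sum_i\eta_iB_i+(T_n)_+. \tag{10}$$

The first term on the right does not depend on $g$, and its $L^p$ norm is at most $xW^2$.

To bound the second, let $\phi(t)=t_+^p$ and set

$$u_i=(T_{i-1})_+,\quad \Delta_i=\phi'(T_i)-\phi'(T_{i-1}),\quad h_i=E\Big(\sum_{l>i}\xi_l\,\Big|\,\mathcal F^g_{ni}\Big),\quad Z_i=2|\xi_i|+|h_i|.$$

By (3), $\|Z_i\|_q\le2\eta_i$. Since $|T_i-T_{i-1}|\le2|\xi_i|\le Z_i$,

$$|\Delta_i|\le2p(p-1)(u_i+Z_i)^{p-2}|\xi_i|.$$

Convexity gives

$$\phi(T_i)-\phi(T_{i-1})\le\phi'(T_i)(T_i-T_{i-1})\le\phi'(T_{i-1})\xi_i-py_iu_i^{p-1}|\xi_i|+2|\xi_i||\Delta_i|.$$

Now $\phi'(T_{i-1})=\sum_{l<i}\Delta_l$, and $\Delta_l$ is $\mathcal F^g_{nl}$-measurable. Therefore

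$$\sum_iE\phi'(T_{i-1})\xi_i=\sum_lE\Delta_lh_l.$$

All these terms are integrable because $p\le s$. Combining the last three displays,

$$E\phi(T_n)\le p\sum_iE\Big(|\xi_i|\big[2(p-1)(u_i+Z_i)^{p-2}Z_i-y_iu_i^{p-1}\big]\Big). \tag{11}$$

Only indices with $0<y_i\le1$ contribute, and we sum over these below.

Let $K=(p-1)2^{p-1}$. If $u_i\ge KZ_i/y_i$, then $u_i\ge Z_i$, and the bracket in (11) is at most $Ku_i^{p-2}Z_i-y_iu_i^{p-1}\le0$. Otherwise $u_i+Z_i\le2KZ_i/y_i$, and the bracket is at most $K^{p-1}y_i^{2-p}Z_i^{p-1}$. Since $1/s+(p-1)/q=1$, Hölder's inequality yields

$$E\phi(T_n)\le pK^{p-1}\sum_i(x\eta_i)^{2-p}\,2c_i\,(2\eta_i)^{p-1}\le p(2K)^{p-1}x^{2-p}W^2.$$

Add this bound over the $2N$ choices of $g$ and use (10):

$$\sqrt n\,\Big\|\max_j|\nu_ng_j|\Big\|_p\le xW^2+\big(2Np(2K)^{p-1}x^{2-p}W^2\big)^{1/p}.$$

With $x=N^{1/(2p-2)}/W$, both terms are constant multiples of $N^{1/(2p-2)}W$. Now (9) gives (4). $\square$

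#### Proof of Theorem 1.

Choose $2^{-l}$-nets $\Theta_l$ of $(\Theta,d)$ of sizes $N_l\le C2^{la/\lambda}$. Let $\pi_l:\Theta_{l+1}\to\Theta_l$ send each point to a nearest one, and put

$$R_{nM}=\sum_{l\ge M}\ \max_{t\in\Theta_{l+1}}|\nu_n(f_t-f_{\pi_lt})|.$$

Apply Lemma 1 with $G=2^{-l}b$. For all large $n$ and all $M\ge0$,

$$\|R_{nM}\|_p\le C\sum_{l\ge M}2^{la/(\lambda(2p-2))}\,2^{-l(1+\gamma)/2}. \tag{12}$$

By (5), the right side tends to zero as $M\to\infty$.

Given $\theta$, take $t_L\in\Theta_L$ converging to $\theta$. Along a subsequence, $\pi_M\cdots\pi_{L-1}t_L$ is a fixed point of $\Theta_M$, which we call $\pi\theta$. The map $\pi$ is nonrandom. By continuity of the sample paths, $|\nu_n(f_\theta-f_{\pi\theta})|\le R_{nM}$.

We finish with the comparison of pairs of Andrews and Pollard (1994). Consider the pairs $(\theta,\theta')$ with $\rho_s(f_\theta-f_{\theta'})<\delta$, and group them by the value of $(\pi\theta,\pi\theta')$. From each group select one difference $g=f_\theta-f_{\theta'}$. The supremum in (2) is at most $4R_{nM}+\sum_g|\nu_ng|$, where the sum has at most $N_M^2$ terms. Lemma 1 with $N=1$ and $G=|g|$ gives

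$$\limsup_n\|\nu_ng\|_p\le C_p(\delta^2+\Psi\delta^{1+\gamma})^{1/2}.$$

Let $n\to\infty$, then $\delta\to0$, and then $M\to\infty$. $\square$

#### A Block with a Hidden Drift.

The counterexamples are built from the following lemma. Its use of low-degree polynomials to match $k$-dimensional marginals is in the spirit of Linial and Nisan (1990).

**Lemma 3** *Let $n\ge1$ and $N\ge k$. There are random vectors $\zeta_1,\dots,\zeta_n\in R^N$ and an index $J$, uniform on $\{0,1,\dots,N\}$, with the following properties.*

1. *Any $k$ or fewer coordinates form a vector martingale difference sequence for the filtration they generate.*
2. *If $J\ge1$, every $\zeta_i$ is the $J$th unit vector.*
3. *If $J=0$, then $\zeta_i\in\{0,1\}^N$ except at one jump time $\tau$, which is uniform on $\{1,\dots,n\}$. At that time $|\zeta_\tau|_\infty\le C_kn$.*

**Proof.** For $l=1,\dots,k$, set $\kappa(l/k)=(-1)^{l-1}\binom kl k^2/l$. Let $U$ be uniform on $\{1/k,\dots,1\}$. The $k$th difference of a polynomial $R$ of degree less than $k$ vanishes, so

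$$E[\kappa(U)\,U\,R(U)]=\sum_{l=1}^k(-1)^{l-1}\binom klR(l/k)=R(0). \tag{13}$$

If $J\ge1$, let $V$ be the $J$th unit vector and put $\tau=\infty$. If $J=0$, draw $U$, let $V$ have conditionally independent Bernoulli($U$) coordinates, and draw $\tau$ uniformly and independently. Define

$$\zeta_i=\begin{cases}V,&i<\tau,\\ -\big(n-i+n\kappa(U)\big)V,&i=\tau,\\ 0,&i>\tau.\end{cases}$$

Properties 2 and 3 are immediate.

For property 1, the tower property lets us consider only sets $I$ of exactly $k$ coordinates, and enlarge their filtration by $V_I$ and the past of the indicators $1\{\tau=i\}$. On $\{\tau<i\}$ we have $\zeta_i=0$. The remaining atoms at time $i-1$ are $A_v=\{V_I=v,\ \tau\ge i\}$, for $v\in\{0,1\}^I$. On $A_0$ we have $\zeta_{i,I}=0$.

Suppose that $v$ has $m\ge1$ ones. Apply (13) with $R(u)=u^{m-1}(1-u)^{k-m}$ to get

$$E\big[\kappa(U)1\{V_I=v\}\mid J=0\big]=1\{m=1\}.$$

Writing $P_v=P(V_I=v\mid J=0)$, we conclude that

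$$(N+1)E[\zeta_{i,I}1_{A_v}]=v\Big(1\{m=1\}+\frac{n-i}nP_v-\frac1n\big[(n-i)P_v+n1\{m=1\}\big]\Big)=0.\qquad\square$$

To turn coordinates into functions of $\theta$, associate with a cube $Q$ the bump $\omega_Q(\theta)=\operatorname{dist}(\theta,R^a\setminus Q)^\lambda$. For a family of cubes with disjoint interiors and a bounded sequence $x=(x_Q)$, set

$$f_\theta(x)=\sum_Qx_Q\,\omega_Q(\theta). \tag{14}$$

Each bump is $1$-Lipschitz for $d$, and at most one is nonzero at any $\theta$. So (1) holds with $b(x)=2|x|_\infty$, and each $g\in F_k$ involves at most $k$ coordinates of $x$.

#### Proof of Theorem 2.

*Parameters.* Put $\mu=q(1+\gamma)/s\in(0,2]$. By hypothesis, $\epsilon=a/\lambda-\mu(s-1)>0$. Take disjoint cubes $D_1,D_2,\dots$ in $\Theta$, with sides $r_t$. Divide $D_t$ into $N_t=M_t^a$ equal cubes. Their bumps have height $\delta_t=(r_t/(2M_t))^\lambda$, so that $N_t=(r_t/2)^a\delta_t^{-a/\lambda}$.

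Let $n_t$ be a prime in $[t\delta_t^{-2},2t\delta_t^{-2}]$, and set

$$\ell_t=\lceil\delta_t^{\mu-2}\rceil,\qquad H_t=n_t/\ell_t\in[t\delta_t^{-\mu}/2,\ 2t\delta_t^{-\mu}].$$

For fixed $t$, as $M_t\to\infty$,

$$H_t^{s-1}/N_t=O(\delta_t^\epsilon),\qquad \delta_t^{1-\gamma}n_t(H_tN_t)^{-1/q}=O(\delta_t^{\epsilon/q}). \tag{15}$$

Choose the $M_t$ successively, so large that both quantities in (15) are at most $2^{-t}$, $H_t\ge2$, $N_t\ge k+t$ and $n_t>n_{t-1}$.

*The process.* For each $t$, concatenate independent copies of the block of Lemma 3, of length $n_t$ and with coordinates indexed by the cubes $Q\subset D_t$. Shift the resulting two-sided sequence by an independent phase, uniform modulo $n_t$. Do this independently for different $t$, and call the coordinates $\zeta_{iQ}$. With further independent symmetric signs $\varepsilon_{iQ}$, define

$$X_{iQ}=\varepsilon_{iQ}+\frac1{\ell_t}\sum_{j=0}^{\ell_t-1}\zeta_{i-j,Q}\qquad(Q\subset D_t),$$

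and use the class (14).

The phases evolve as a rotation on a product of cyclic groups of distinct prime orders, which is ergodic. Attach independent blocks and signs to every integer time, and let the phases select the blocks that are used. This exhibits $(X_i)$ as a factor of the product of an ergodic rotation and a Bernoulli shift. Hence $(X_i)$ is stationary and ergodic.

*Assumption 2.* Below, $C$ does not depend on $t$. Let $A_{it}$ be the event that component $t$ jumps in $(i-\ell_t,i]$. There are at most two such jumps, and $P(A_{it})\le1/(H_tN_t)$. Thus $|X_{iQ}|\le2+CH_t1_{A_{it}}$ for all $Q\subset D_t$, and

$$E\big(|X_i|_\infty-2\big)_+^s\le C\sum_tH_t^{s-1}/N_t<\infty.$$

*Assumption 1.* Any $g\in F_k$ has the form $g(x)=\sum_{Q\in I}w_Qx_Q$, where $|I|\le k$ and $|w_Q|\le k\delta_t$ for $Q\subset D_t$. Since $w_Q=E[g(X_i)\varepsilon_{iQ}]$, we also have $|w_Q|\le\|g(X_i)\|_s$. Therefore

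$$|w_Q|\le(k\delta_t)^{1-\gamma}\|g(X_i)\|_s^\gamma. \tag{16}$$

Let $\mathcal G_i$ be generated by the phases and by $\zeta_{jQ},\varepsilon_{jQ}$ for $j\le i$ and $Q\in I$. By Lemma 3 and independence, these variables are martingale differences for $\mathcal G_i$. Hence $Eg(X_i)=0$, and for $m\ge1$ and $Q\in I$ with $Q\subset D_t$,

$$E(X_{iQ}\mid\mathcal G_{i-m})=\frac1{\ell_t}\sum_{m\le j<\ell_t}\zeta_{i-j,Q}.$$

This vanishes if $m\ge\ell_t$. Away from jumps, $\zeta_{iQ}\in\{0,1\}$, and it is nonzero with probability at most $2/N_t$. So the $L^q$ norm of the right side is at most

$$(2/N_t)^{1/q}+CH_t(H_tN_t)^{-1/q}\le C'H_t(H_tN_t)^{-1/q}.$$

Together with (16), this proves (3) for $\mathcal G_i$, and hence for the own past, with

$$\psi_m=C\sum_t\delta_t^{1-\gamma}H_t(H_tN_t)^{-1/q}\,1\{m<\ell_t\}.$$

Since $\ell_tH_t=n_t$, these numbers are summable by the choice of $M_t$. If $s=q$ and $\gamma=1$, then $\mu=2$ and $\ell_t=1$, so they vanish.

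*Divergence.* At most four blocks of component $t$ meet $(-\ell_t,2n_t]$. With probability at least $1-4/N_t$, all of them have $J\ge1$, so that all their entries are nonnegative. One of them lies inside $[1,2n_t]$. Let $Q$ be the cube selected by its index $J$. The moving average in $X_{iQ}$ equals one for at least $n_t-\ell_t\ge n_t/2$ values of $i$ in $[1,2n_t]$. At the center $\theta$ of $Q$,

$$\nu_{2n_t}f_\theta\ge\delta_t\sqrt{n_t/8}+\frac{\delta_t}{\sqrt{2n_t}}\sum_{i=1}^{2n_t}\varepsilon_{iQ}\ge\sqrt{t/8}-O_P(1),$$

because the signs are independent of the selected cube.

On the other hand, $\nu_nf=O_P(1)$ for each fixed $f\in F$, by Lemma 1. Equicontinuity for a totally bounded seminorm would make the supremum $O_P(1)$ too. So equicontinuity fails completely. $\square$

#### Proof of Theorem 3.

The first statement is Theorem 1 with $s=q$, $\gamma=1$ and $\Psi=0$.

For the second, let $a/\lambda\ge2(q-1)$. In row $n$, divide $[0,1]^a$ into $N=M^a$ equal cubes, where $M=\lceil n^{1/(2\lambda)}\rceil$. Then $N\ge n^{q-1}$, and the bumps have height $\delta\in[n^{-1/2}/4,\ n^{-1/2}]$. Take one block from Lemma 3, let $X_{ni}=(M,\zeta_i)$, and define $f_\theta$ by (14) for the partition determined by $M$. In the finitely many rows with $N<k$, put $\zeta_i=0$.

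The martingale condition follows from Lemma 3, and

$$E|\zeta_i|_\infty^q\le1+\frac{(C_kn)^q}{nN}\le1+C_k^q.$$

For fixed $\theta$, orthogonality gives $\|\nu_nf_\theta\|_2=O(\delta)\to0$. Equicontinuity for a totally bounded seminorm would therefore force $\sup_\theta|\nu_nf_\theta|\to0$ in probability. But on $\{J\ge1\}$, whose probability tends to one, this supremum equals $\delta\sqrt n\ge1/4$. $\square$

#### Proof of Lemma 2.

First let $\Phi$ be smooth with compact support. Write $\Phi(x)=\int\hat\Phi(v)e^{\mathrm iv'x}dv$, where $\hat\Phi$ is rapidly decreasing. By Fubini's theorem and the hypothesis,

$$E\big[\nabla\Phi(S_{i-1})'\xi_i\big]=\mathrm i\int\hat\Phi(v)\,E\big[v'\xi_i\,e^{\mathrm iv'S_{i-1}}\big]\,dv=0.$$

Mollification extends this to compactly supported $C^1$ functions. For general $\Phi$, apply it to $\Phi(x)\chi(x/R)$, where $\chi$ is a smooth cutoff equal to one near the origin. The gradients of these functions are bounded by $C'(1+|x|^{q-1})$, uniformly in $R\ge1$. Dominated convergence gives (6).

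Now let $r=q+\log N$ and $\Phi(x)=|x|_r^q$, where $|\cdot|_r$ is the $\ell^r$ norm. Since $q/r\le1$, differentiation and Hölder's inequality give, for $x\ne0$,

$$y'\nabla^2\Phi(x)y\le q(r-1)|x|_r^{q-r}\sum_j|x_j|^{r-2}y_j^2\le qr\,|x|_r^{q-2}|y|_r^2.$$

A nondegenerate segment meets the origin at most once, and $\Phi$ is $C^1$. So for all $x$ and $y$,

$$\Phi(x+y)\le\Phi(x)+\nabla\Phi(x)'y+qr|y|_r^2\int_0^1(1-t)|x+ty|_r^{q-2}dt.$$

Let $A=\max_{i\le n}\|\,|S_i|_r\|_q$. By convexity, $\|\,|S_{i-1}+t\xi_i|_r\|_q\le A$ for $0\le t\le1$. Using (6) and Hölder's inequality,

$$E\Phi(S_i)-E\Phi(S_{i-1})\le\frac{qr}2A^{q-2}\big\|\,|\xi_i|_r\big\|_q^2.$$

Summing up to the index that attains $A$ gives $A^2\le(qr/2)\sum_i\|\,|\xi_i|_r\|_q^2$. Finally, $|x|_\infty\le|x|_r\le e|x|_\infty$ and $e^2/2<4$, which proves (7). $\square$

#### Proof of Theorem 4.

Let $g_1,\dots,g_N\in F_2$, with $G$ and $\sigma$ as in Lemma 1. Every linear combination of the $g_j$ is a multiple of a member of $F_\infty$. Hence Lemma 2 applies to $\xi_i=(g_j(X_{ni}))_{j\le N}$ and gives

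$$\Big\|\max_j|\nu_ng_j|\Big\|_q\le2\sigma\sqrt{q(q+\log N)}.$$

Use this in place of Lemma 1 in the proof of Theorem 1, with nets of minimal size. The bound (12) becomes $C\sum_{l\ge M}2^{-l}\sqrt{q+\log N_{l+1}}$. This tends to zero when the entropy integral is finite, as it always is for bounded $\Theta\subset R^a$. The comparison of pairs is unchanged. $\square$

#### Proof of Theorem 6.

We follow the interpolation in Hansen (1996), which builds on Andrews (1988). For $g\in F_2$, write $g_i=g(X_{ni})$ and $g_i^m=E(g_i\mid Y_{nj}:|j-i|\le m)$. Then

$$\|g_i-g_i^m\|_q\le2\min(\varphi_m,\|g_i\|_s)\le2\varphi_m^{1-\gamma}\|g_i\|_s^\gamma.$$

The own past $\mathcal F^g_{n,i-2m}$ is contained in $\sigma(Y_{nj}:j\le i-2m)$. Applying (8) to $g_i^m$,

$$\|E(g_i\mid\mathcal F^g_{n,i-2m})-Eg_i\|_q\le2\varphi_m^{1-\gamma}\|g_i\|_s^\gamma+6\alpha_m^{1/q-1/s}\|g_i\|_s.$$

The same bound holds at lag $2m+1$, and $2\|g_i\|_s$ is a bound at lag one. The uniform moment condition gives $\|g_i\|_s\le C\|g_i\|_s^\gamma$. So Assumptions 1 and 2 hold with $k=2$, and Theorem 1 applies. $\square$
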